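# Almost Surely Asymptotically Universal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks built from weighted means, attention included, have asymptotically constant output on the usual random graphs. We ask what they compute when the aggregator of graph convolutional networks (GCNs) is mixed in. We show that the resulting term language expresses *every* bounded measurable invariant, asymptotically almost surely and by one term for all sizes, if and only if the largest row sum of the normalised adjacency matrix tends to infinity in probability. This holds for Barabási–Albert graphs. For Erdős–Rényi graphs it holds exactly when $n^{-o(1)}\le np=o(\log n)$, and on both sides of this window all closed terms are asymptotically constant. Much of the effect survives with standard components. On Barabási–Albert graphs, terms made of ReLU and softmax have exactly the almost sure power of randomised uniform $\mathsf{TC}^0$. There, one fixed graph transformer also reproduces any size-dependent family of fixed shape with polynomially bounded updates. In particular, the published extension of the constant law to the GCN aggregator is false.

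## 1 Introduction

A trained graph neural network (GNN) is applied to graphs of many sizes, so it matters what one fixed model can express. Adam-Day, Benedikt, Ceylan and Finkelshtein [1] gave a strong upper bound. They placed mean aggregation, local attention and global attention in a common term language, and showed that its closed terms converge to constants on several random graph models. They also extended the language with the GCN aggregator [17], which weights an edge $uv$ by $(d_ud_v)^{-1/2}$.

These weights resemble those of a mean, but need not sum to one. This suggests a question: *how much can a fixed model compute on large random graphs if it may combine convolution with attention?*

On the standard sparse models, it can compute everything. One convolution of the constant $1$ produces a large number at a hub. Global attention finds that number and hands it to every node. It then serves as a source of precision that grows with the graph.

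**Scope of the result.** Our analysis rests on one statistic, the largest row sum of the GCN matrix, which we call the *gain*.

1. *Model architectures.* We treat the full term language, its softmax and ReLU–softmax fragments, and graph transformers in the style of GPS [18].
2. *Random graph models.* Our criteria apply to arbitrary sequences of graph distributions. We evaluate them for the Barabási–Albert model, and settle universality for Erdős–Rényi graphs of every density.

**Contributions.**

- The language is almost surely universal exactly when the gain diverges (Theorem 5.1). On Erdős–Rényi graphs it passes directly from constant to universal (Theorem 5.2).
- Under polynomial gain, the softmax fragments are characterised by threshold circuits (Theorem 5.3). On Barabási–Albert graphs, convergence of a term is undecidable (Corollary 5.4).
- Fixed graph transformers match polynomially bounded, size-dependent ones exactly when the gain is polynomial (Theorem 5.5).
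- We give explicit ReLU networks whose output tends to a fair coin on Barabási–Albert and sparse Erdős–Rényi graphs (Proposition 6.1). They refute both cases of Theorem D.1 of [1]. They do not contradict the main theorem of [1], whose language omits GCN.

## 2 Related work

**Uniform expressiveness.** Random node features make GNNs universal at each fixed size [5, 6], and we borrow their use as identifiers. Across sizes, Rosenbluth et al. [8] show that GPS with sum, mean or max aggregation cannot approximate $n^2$. Nerem et al. [7] prove non-universality for random-feature networks with a size-independent Lipschitz constant. Bounded gain is an obstruction of that kind, and Theorem 5.1 shows that it is the only one for our language. Recurrent GNNs can simulate general algorithms at all sizes [10], but use unboundedly many rounds. Our terms have bounded depth.

**Convergence laws for languages.** Zero-one laws for GNNs appear in [3]. Adam-Day, Benedikt and Larrauri [2] add suprema to averaging and obtain convergence in distribution on sparse Erdős–Rényi graphs. Benedikt and Zhukovskii [4] prove concentration for languages with sums, for constant $p$ and for $p=n^{-\alpha}$ with $\alpha$ irrational. They also note that sums with arbitrary Lipschitz connectives need not converge. Neither language has the GCN aggregator together with attention. Unbounded tokens are known to complicate limits of attention [19]. Here the inputs are bounded, and the large values come from the graph.

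**Circuits.** Grohe [9] characterises $\mathsf{TC}^0$ by polynomial-size *families* of GNNs with random initialisation. Merrill and Sabharwal [11] characterise uniform $\mathsf{TC}^0$ by padded transformers with hard attention and layer normalisation. As in [11], our lower bound simulates logic with majority quantifiers. Our upper bound follows Chiang [12]. Softmax is known to imitate hard attention when given a size-dependent temperature or unbounded positional encodings [13]. We supply neither: the model obtains its own scale from the graph.

## 3 Preliminaries

### 3.1 Featured random graphs and universality

Graphs are simple and undirected. Node $v$ has neighbourhood $N(v)$ and degree $d_v$. A *model* is a sequence $(\mu_n)$ of distributions on $n$-node graphs. Each node receives a feature $H(v)$, uniform on $[0,1]$ and independent of everything else. "A.a.s." means with probability $1-o(1)$. By a union bound, a.a.s.

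$$|H(u)-H(v)|\ge n^{-3}\quad\text{for all }u\ne v.\tag{1}$$

In $\mathrm{ER}(n,p)$, edges appear independently with probability $p=p(n)$. The model $\mathrm{BA}(n,m)$ grows from the complete graph on $m+1$ nodes. Each new node is joined to $m$ distinct earlier nodes, and the conditional probability that a given node is among them is proportional to its degree.

A *target* is an isomorphism-invariant function $f$ from featured graphs to $[0,1]$ that is Borel in the features. A function $\tau$ *captures* $f$ on a model if $\tau-f\to0$ in probability. We identify a graph property with its indicator. A language is *a.a.s. universal* if its closed terms capture all targets.

### 3.2 Graph transformers with convolutions

A *GCN transformer* stores a vector at each node, initially $H(v)$. It runs a fixed list of steps, each of which appends one of the following coordinates:

- an *update*, which is a Lipschitz function of the node's current vector;
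- a *convolution* $\mathrm{GCN}(w)(v)=\sum_{u\in N(v)}w(u)/\sqrt{d_ud_v}$ of a coordinate $w$;
- an *attention* $\mathrm{Att}(q,k,w)(v)=\sum_u e^{q(v)\cdot k(u)}w(u)\big/\sum_u e^{q(v)\cdot k(u)}$, where $q,k$ are lists of coordinates and $u$ ranges over all nodes.

The output is the mean of the last coordinate. This is the GPS design with a GCN as its local module, with residual connections and without normalisation layers. Taking $q=0$ gives the global mean. A coordinate is *global* if it has the same value at every node.

## 4 The term language and its gain

**Definition 4.1** ([1]). The language $\mathcal L=\mathrm{Agg}[\mathrm{WMean},\mathrm{GCN},\mathrm{RW}]$ starts from constants, features $H(x)$, and the probabilities $\mathrm{rw}_i(x)$ that a random walk from $x$ is back at $x$ after $i$ steps. It is closed under:

- Lipschitz functions, called *connectives*;
- global weighted means $\sum_y\rho\star h(\eta)$, where $h$ is positive and Lipschitz on compact sets, with value
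$$\frac{\sum_v\rho(\bar u,v)\,h(\eta(\bar u,v))}{\sum_v h(\eta(\bar u,v))}$$
at a tuple $\bar u$;
- local weighted means, in which $v$ ranges over $N(u_i)$ instead;
- convolutions $\mathrm{GCN}_{y\in N(x_i)}\rho$, with value $\sum_{v\in N(u_i)}\rho(\bar u,v)/\sqrt{d_{u_i}d_v}$.

Local operators and $\mathrm{rw}_i$ give $0$ at isolated nodes. Terms may have any finite dimension, which [1] arranges by padding. We write $\mathrm{Mean}$ when $h=1$, and put $\mathrm{cl}(t)=\min(1,\max(0,t))$. A function that is Lipschitz on a subset of $\mathbb R^k$ has a Lipschitz extension [21], so we use such functions as connectives without comment.

**Definition 4.2.** In a *softmax term*, every weight function has the form $h(q,k)=e^{q\cdot k}$. In a *ReLU–softmax term*, moreover, constants are rational and connectives are compositions of rational affine maps and ReLU.

Every GCN transformer is a softmax term. None of our constructions uses $\mathrm{rw}$, and all our upper bounds allow it.

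**Definition 4.3.** Let $X(x)=\mathrm{GCN}_{y\in N(x)}1$. The *gain* of a graph is $\sigma=\max_vX(v)$. A model has *polynomial gain* if $\sigma\ge n^{\varepsilon}$ a.a.s. for some $\varepsilon>0$.

A convolution multiplies the supremum norm by at most $\sigma$. We have $0\le X(v)\le\sqrt{d_v}$. Since $(d_ud_v)^{-1/2}\le\frac12(d_u^{-1}+d_v^{-1})$, the mean of $X$ is at most $1$. So $X$ is large at few nodes, but attention can find them. For any node function $Y$ and any $\beta>0$,

$$\max Y-\frac{\log n}{\beta}\ \le\ \frac{\sum_vY(v)e^{\beta Y(v)}}{\sum_ve^{\beta Y(v)}}\ \le\ \max Y.\tag{2}$$

Indeed, $\beta$ times the middle expression equals $\log\sum_ve^{\beta Y(v)}$ minus the entropy of the softmax weights.

**Lemma 4.4** (Amplification). Let $M=\sum_yX(y)\star\exp(X(y))$. Then $M\ge\sigma-\log n$. For every term $\rho(\bar x)$, the product $M\rho(\bar x)$ is a term in the same fragment. For every global coordinate $z$, a GCN transformer can compute $Mz$.

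*Proof.* The bound is (2). For fresh variables $y,y'$ we have $\mathrm{GCN}_{y'\in N(y)}\rho(\bar x)=X(y)\rho(\bar x)$. Its mean over $y$ with weights $e^{X(y)}$ is $M\rho(\bar x)$. Likewise $\mathrm{Att}(1,X,\mathrm{GCN}(z))=Mz$. ∎

This locates the gap in the proof of [1, Theorem D.1]. Its step for global means needs a bound on subterms that is uniform over all neighbourhood types. Convolution does not preserve such a bound.

## 5 Universality theorems

**Theorem 5.1.** $\mathcal L$ is a.a.s. universal on a model if and only if $\sigma\to\infty$ in probability.

In that case every target $f$ is captured by a term with two node variables whose only convolution is $X$. The shape of this term is fixed, and only its function symbols depend on $f$ and the model. If $f$ ignores the features, the term a.a.s. equals $f$.

**Theorem 5.2.** Write $\lambda=np$.

1. For every $m\ge1$, $\mathrm{BA}(n,m)$ has $\sigma\ge n^{1/5}$ a.a.s., so $\mathcal L$ is a.a.s. universal on it.
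2. $\mathcal L$ is a.a.s. universal on $\mathrm{ER}(n,p)$ if and only if $n^{-o(1)}\le\lambda=o(\log n)$.
3. Let $c>0$. If $\lambda\ge c\log n$ for all large $n$, or $\lambda\le n^{-c}$ for all large $n$, then every closed term of $\mathcal L$ converges in probability to a constant on $\mathrm{ER}(n,p)$.

Thus the logarithmic growth regime of [1] lies exactly at the boundary. On $\mathrm{ER}(n,K/n)$, a single term a.a.s. decides 3-colourability, or any other property, computable or not.

### 5.1 Overview of the construction for the full language

A rapidly growing weight function turns $X$ into a closed term $T$ that tends to infinity. A weight function $h(T,\cdot)$ may become arbitrarily steep as $T$ grows. An exact identity then moves its value out of the weights and into the value of a term. This lets us use certain discontinuous functions as connectives. With them we compute the size of the graph, name its nodes, encode it in one number, and look up the answer. Appendix A proves Theorem 5.1, and Appendix B proves Theorem 5.2.

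### 5.2 Softmax attention

Softmax supplies only polynomial precision, and we can say exactly what this achieves.

A circuit family *a.a.s. decides* a property if it is correct with probability $1-o(1)$ on the adjacency matrix of $G\sim\mu_n$, with the nodes listed in uniformly random order. A *randomised* family also receives a constant number of independent uniform digits from $\{0,\dots,n-1\}$ per node. Uniform circuit families are DLOGTIME-uniform.

**Theorem 5.3.** Let the model have polynomial gain, and let $P$ be a graph property.

1. A ReLU–softmax term captures $P$ if and only if a randomised uniform $\mathsf{TC}^0$ family a.a.s. decides $P$.
2. A softmax term captures $P$ if and only if a non-uniform $\mathsf{TC}^0$ family a.a.s. decides $P$.

**Corollary 5.4.** On $\mathrm{BA}(n,m)$, ReLU–softmax terms capture all first-order properties and the parity of $n$. It is undecidable whether a given closed ReLU–softmax term converges in probability to a constant.

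The proofs are in Appendix C. The terms they produce may use many node variables. Our last theorem concerns networks with one vector per node.

A *polynomial family* $(\mathcal N_n)_{n\ge2}$ consists of GCN transformers with a common list of steps, except that each update $F_n$ may depend arbitrarily on $n$. We require only that $|F_n(0)|$ and the Lipschitz constant of $F_n$ are $n^{O(1)}$.

**Theorem 5.5.** A model has polynomial gain if and only if, for every polynomial family $(\mathcal N_n)$, some single GCN transformer a.a.s. has the same output as $\mathcal N_n$.

The proof is in Appendix D. On Barabási–Albert graphs, therefore, nothing is gained by adding sum pooling or polynomial size-dependent attention scaling. Fixed networks can already output $n^2$, or the degree of the node with the largest feature.

## 6 Two explicit networks

Call a network *plain* if its updates are ReLU networks with rational weights.

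**Proposition 6.1.** In each of the following settings, there is a network whose output converges in distribution to the uniform law on $\{0,1\}$:

1. plain GCN transformers on $\mathrm{BA}(n,m)$;
2. plain GCN transformers that may also take neighbourhood means, on $\mathrm{ER}(n,K/n)$ with $K>0$.

*Proof.* (1) The global coordinate $z=\mathrm{Mean}\,H-\frac12$ has a symmetric law, and $|z|\ge1/n$ a.a.s. By Theorem 5.2 and Lemma 4.4, $M^6\ge n$ a.a.s. Output $\mathrm{cl}(M^6z)$.

(2) *An amplifier.* Let $Y_0=X$, and obtain $Y_{i+1}$ from $Y_i$ by a neighbourhood mean followed by a convolution. At the centre of a star component with $s$ leaves, $Y_i=s^{(i+1)/2}$.

Take $s=\lceil\sqrt{\log n}\rceil$. The number $S$ of such components satisfies
$$\mathbb ES\sim nK^se^{-K(s+1)}/s!\to\infty,\qquad \mathbb E[S(S-1)]\le(1-p)^{-(s+1)^2}(\mathbb ES)^2.$$
So $S>0$ a.a.s. by Chebyshev's inequality. With $Y=Y_{11}$, inequality (2) gives $B:=\mathrm{Att}(1,Y,Y)\ge\log^3n-\log n$ a.a.s. Running the same linear steps from a global coordinate $z$, instead of from $1$, gives $zY$ and then $\mathrm{Att}(1,Y,zY)=Bz$.

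*The network.* Compute $Z=\mathrm{Att}(B,X,H-\frac12)$ and output $\mathrm{cl}(BZ)$. Here $Z=\sum_vw_v(H(v)-\frac12)$, where $B$ and the weights $w_v\propto e^{BX(v)}$ depend only on the graph. Given the graph, $Z$ is symmetric and has density at most $1/\max w$. It remains to show that $B\max w\to\infty$ in probability.

*Few nodes are nearly maximal.* Put $L=\lceil\log n\rceil$ and $\delta=1/(2\sqrt L)$. Call $G$ *good* if $\sigma\ge3$, all degrees are below $L$, and at least $e^{-K}n/2$ nodes are isolated. This holds a.a.s., by the existence of the star, a union bound, and Chebyshev's inequality respectively. Let $A=\{v:X(v)>\sigma-\delta\}$.

In a good graph, join some $v\in A$, of degree $d$, to an isolated node $u$. Call the result $G'$. Since $X(v)\le\sqrt d$, the new value at $v$ is
$$\frac{\sqrt d\,X(v)+1}{\sqrt{d+1}}\ \ge\ X(v)+\frac1{2\sqrt{d+1}}\ >\ \sigma(G).$$
The new value at $u$ is at most $1$, and no other value increases. So $v$ is the unique maximiser of $X$ in $G'$, and $G'$ arises from at most $L$ triples $(G,v,u)$. As $\mathbb P(G')\ge p\,\mathbb P(G)$, summing over triples gives
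$$\tfrac12Ke^{-K}\,\mathbb E\big[|A|\,\mathbf 1_{\text{good}}\big]\le L.$$
Hence $|A|\le\log^2n$ a.a.s. Then $1/\max w\le|A|+ne^{-B\delta}\le\log^2n+1$, which suffices. ∎

## 7 Discussion and limitations

Symmetric normalisation and averaging agree on regular graphs. In the presence of attention and hubs, the choice between them can separate constant output from universality. Impossibility results based on the constant law therefore do not transfer automatically to architectures that mix layer types.

Our results concern expressiveness in exact arithmetic. We ran no experiments and make no claim about what training finds. The weight functions in Theorem 5.1 contain infinite lookup tables, whereas the terms in Theorem 5.3(1) and Proposition 6.1 are finite objects. All our constructions use unbounded intermediate values, so they do not apply when every convolution is followed by a bounded activation or by layer normalisation. We leave open the exact power of plain GCN transformers, and that of softmax terms on $\mathrm{ER}(n,K/n)$.

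## A Proof of the universality criterion

### A.1 Tools for unbounded gain

Assume that $\sigma\to\infty$ in probability. Choose nondecreasing integers $s_n\to\infty$, with $s_1=0$, such that $\sigma\ge2s_n+1$ a.a.s. For $j\ge0$ let $N_j=\max\{n:s_n\le j\}$.

**Lemma A.1.** There is a closed term $T$ with $T\ge s_n$ a.a.s.

*Proof.* Choose a positive nondecreasing function $h$, linear between consecutive integers, with $h(2j+1)\ge N_jh(2j)$ for all $j\ge0$. Put $T=\sum_yX(y)\star h(X(y))$.

Suppose $\sigma\ge2s_n+1$. The nodes with $X\le2s_n$ have total weight at most $nh(2s_n)\le h(2s_n+1)$, which is at most the weight of a maximiser of $X$. So at least half of the weight lies on nodes with $X>2s_n$. Since $X\ge0$, we get $T\ge s_n$. ∎

Let $K_1,K_2,\ldots\subseteq\mathbb R^k$. Call $\varphi:\bigcup_nK_n\to[0,1]$ *admissible* if it is Lipschitz on $K_1\cup\dots\cup K_N$ for every $N$.

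**Lemma A.2.** For admissible $\varphi$ there is $\Phi:\mathbb R\times\mathbb R^k\to[0,1]$, Lipschitz on compact sets, such that $\Phi(t,z)=\varphi(z)$ whenever $t\ge s_n$ and $z\in K_n$.

*Proof.* For each integer $j\ge0$, let $\Phi(j,\cdot)$ be a $[0,1]$-valued Lipschitz extension of $\varphi$ from $K_1\cup\dots\cup K_{N_j}$. Interpolate linearly in $t$, and use $\Phi(0,\cdot)$ for $t<0$. If $t\ge s_n$, then $N_j\ge n$ for both $j=\lfloor t\rfloor$ and $j=\lceil t\rceil$. ∎

Put $\xi(y)=H(y)-\mathrm{Mean}_xH(x)$ and $V=\mathrm{Mean}_y\,\xi(y)^2$. Then $|\xi|\le1$ and $\sum_v\xi(v)=0$. Also $V\ge1/13$ a.a.s., so $\xi(y)/V$ is a.a.s. the value of a term.

**Lemma A.3** (Admissible connectives). Let $\varphi$ be admissible. Let $z$ be a term with at most one free variable $x$, whose values a.a.s. all lie in $K_n$. Then some term a.a.s. equals $\varphi(z)$ at every node.

*Proof.* Take
$$2\sum_y\frac{\xi(y)}V\star\Big(1+\tfrac12\Phi(T,z)\,\xi(y)\Big).$$
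After clipping $\xi$ to $[-1,1]$, the weight is a positive function of $(T,z,\xi)$ that is Lipschitz on compact sets. The weights sum to $n$, and the numerator of the weighted mean is $\frac n2\Phi(T,z)$. So the value is $\Phi(T,z)$. Now apply Lemmas A.1 and A.2. ∎

### A.2 Sufficiency in Theorem 5.1

All equalities below hold a.a.s., simultaneously at all nodes.

**Computing the size.** The indicator of $\{0\}$ is admissible for $K_n=\{0\}\cup\{t:|t|\ge n^{-3}\}$. By (1), the corresponding $\Phi(T,H(x)-H(y))$ is the indicator of $x=y$. Hence
$$\sum_y\xi(y)\star\big(1+\Phi(T,H(x)-H(y))\big)=\frac{\xi(x)}{n+1}.$$
Multiplying by the bounded term $\xi(x)/V$ and averaging over $x$ gives a closed term $\nu=1/(n+1)$.

**Discretising the target.** List the nodes by increasing feature. By invariance, $f$ is a Borel function of the resulting adjacency matrix and the sorted feature vector. Let $\mathcal F_b$ be generated by that matrix and the first $b$ binary digits of each entry of the vector. By martingale convergence we can choose $b_n\ge3\log_2n$ so that $f_n=\mathbb E[f\mid\mathcal F_{b_n}]$ satisfies $\mathbb E|f-f_n|\le1/n$. If $f$ ignores the features, then $f_n=f$.

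Put $\mathrm{id}(v)=\lfloor2^{b_n}H(v)\rfloor$. By (1) these identifiers are distinct. When they are, $f_n$ is a function of
$$D=\{(\mathrm{id}(v),\mathrm{id}(N(v))):v\text{ a node}\}.$$

**Encoding the graph.** The numbers $e^{-i}$, for integers $i\ge0$, are linearly independent over $\mathbb Q$. So the mean of $e^{-i}$ over a finite set of indices determines that set, where the empty set has mean $0$. Encodings of this kind are standard; see for example [20].

1. The number $\alpha(x)=e^{-\mathrm{id}(x)}$ is a function of $(\nu,H(x))$. Let $K_n$ consist of the pairs $(1/(n+1),t)$ with $t\in[0,1]$ at distance at least $2^{-b_n}n^{-2}$ from $2^{-b_n}\mathbb Z$. With probability at least $1-2/n$, all features satisfy this condition. Any finite union of the $K_n$ consists of finitely many disjoint compact segments, and the function is constant on each. So it is admissible, and Lemma A.3 gives a term for $\alpha$.

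2. The term $\beta(x)=\mathrm{Mean}_{y\in N(x)}\alpha(y)$ determines $\mathrm{id}(N(x))$.

3. For each $n$, the triple $(\nu,\alpha(x),\beta(x))$ lies in a finite set $K_n$. When the $K_n$ are finite, every $[0,1]$-valued function is admissible. Enumerate $\bigcup_nK_n$, and let $j(x)$ be the index of the triple at $x$. Lemma A.3 gives a term for $e^{-j(x)}$.

4. The closed term $\kappa=\mathrm{Mean}_x\,e^{-j(x)}$ determines the set of triples, and hence $n$ and $D$. It takes finitely many values for each $n$. A last application of Lemma A.3 maps $\kappa$ to $f_n$.

The resulting term captures $f$. It uses only the variables $x,y$, its only convolution is $X$, and its shape is fixed. ∎

### A.3 Necessity in Theorem 5.1

Suppose that $\sigma$ does not tend to infinity in probability. Then there are $C,c>0$ and an infinite set $I$ with $\mathbb P(\sigma\le C)\ge c$ for all $n\in I$. Let $\mathcal G_C$ be the class of featured graphs with gain at most $C$.

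We claim that the closed terms form a separable set in the supremum norm on $\mathcal G_C$. Fix a term. By induction, all its subterms are bounded on $\mathcal G_C$, say by $R$. On the cube of radius $R+1$, its weight functions are Lipschitz and bounded away from zero. Replace each constant, connective and weight function by a rational polynomial that is within $\delta$ of it on this cube. For small $\delta$, a second induction shows that every subterm changes by $O(\delta)$, uniformly on $\mathcal G_C$. Only countably many expressions arise from all terms in this way, which proves the claim.

Now take uncountably many sets $J\subseteq I$ with pairwise infinite symmetric differences. Suppose each property "$n\in J$" were captured by a term $\tau_J$. For $J\ne J'$ and large $n\in J\triangle J'$, both terms would have error below $1/4$ with probability greater than $1-c$. So they would differ by more than $1/2$ somewhere on $\mathcal G_C$. This contradicts separability. ∎

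## B Proof for the Barabási–Albert and Erdős–Rényi models

### B.1 Growth of the gain

Let $W(v)=\sum_{u\in N(v)}d_u$. For a non-isolated node, Jensen's inequality applied to $t\mapsto t^{-1/2}$ gives

$$X(v)\ge d_v/\sqrt{W(v)}.\tag{3}$$

**Lemma B.1.** In $\mathrm{BA}(n,m)$, a.a.s. $\sigma\ge n^{1/4}/\log^2n$.

*Proof.* When $t$ nodes are present, the degrees sum to $ma_t$, where $a_t=2t-m-1$. So node $u$ receives an edge from node $t+1$ with conditional probability $d_u/a_t$.

Condition on the graph at time $m+2$, and fix a node $v$ of degree at least $2$. Let $D_t$ and $W_t$ be the values of $d_v$ and $W(v)$ at time $t$. With $\mathbb E_t$ denoting expectation given the history up to time $t$,
$$\mathbb E_tD_{t+1}=\Big(1+\frac1{a_t}\Big)D_t,\qquad \mathbb E_t\frac1{D_{t+1}-1}=\Big(1-\frac1{a_t}\Big)\frac1{D_t-1},$$
$$\mathbb E_tW_{t+1}=\Big(1+\frac1{a_t}\Big)W_t+\frac{mD_t}{a_t}.$$
The product $\Pi_t=\prod_{m+2\le s<t}(1+1/a_s)$ is $\Theta(\sqrt t)$. Thus $\mathbb ED_t=O(\sqrt t)$ and $\mathbb E[1/(D_t-1)]=O(1/\sqrt t)$. The ratio $\mathbb EW_t/\Pi_t$ has increments $O(1/t)$, so $\mathbb EW_n=O(\sqrt n\log n)$.

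By Markov's inequality, a.a.s. $D_n\ge\sqrt n/\log n$ and $W_n\le\sqrt n\log^2n$. Apply (3). ∎

**Lemma B.2.** If $n^{-o(1)}\le\lambda=o(\log n)$, then $\sigma\to\infty$ in probability in $\mathrm{ER}(n,p)$.

*Proof.* Fix $R\ge1$ and put $k=\lceil R(1+\lambda)\rceil$. Take a set $A$ of $\lceil n^{1/3}\rceil$ nodes and expose all pairs that meet $A$. Since $|A|^2(p+np^2)\to0$, a.a.s. no two nodes of $A$ are adjacent or share a neighbour.

Independently of the others, each node of $A$ has exactly $k$ neighbours outside $A$ with probability at least $(\lambda/(2k))^ke^{-2\lambda}$. The negative logarithm of this bound is $O_R(1+\lambda+\log^+(1/\lambda))=o(\log n)$. So a.a.s. some $v\in A$ has degree $k$. Take the first such node.

Given the exposed pairs, $W(v)$ has mean at most $k(1+\lambda)$. So with probability at least $1-R^{-1/2}$ we have $W(v)\le\sqrt R\,k(1+\lambda)$, and then (3) gives $X(v)\ge R^{1/4}$. As $R$ is arbitrary, the lemma follows. ∎

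**Lemma B.3.** Let $\Delta$ be the maximum degree of $\mathrm{ER}(n,p)$.

(a) If $\lambda\ge c\log n$, then there is a constant $C$ such that a.a.s.
$$\Delta\le C\lambda,\qquad\sigma\le C,\qquad\frac1n\sum_v|d_v/\lambda-1|\le\lambda^{-1/4}.\tag{4}$$

(b) If $\lambda\le n^{-c}$, then a.a.s. $\sigma$ is bounded by a constant and at most $n^{1-c/2}$ nodes are non-isolated.

*Proof.* (a) The first bound follows from Chernoff's inequality and a union bound. The third follows from $\mathbb E|d_v/\lambda-1|=O(\lambda^{-1/2})$ and Markov's inequality.

For the second, call a node *low* if its degree is at most $\lambda/4$, and fix an integer $r>9/c$. The expected number of nodes with at least $r$ low neighbours is at most
$$n\lambda^r\,\mathbb P\big(\mathrm{Bin}(n-r-1,p)\le\lambda/4\big)^r\le n(\lambda e^{-\lambda/8})^r\to0.$$
So a.a.s. every node satisfies $X(v)\le r+2\sqrt{d_v/\lambda}=O(1)$.

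(b) For an integer $r>1/c$ we have $\mathbb P(\Delta\ge r)\le n\lambda^r\to0$, and $\sigma\le\sqrt\Delta$. The expected number of non-isolated nodes is at most $n\lambda$. ∎

Lemma B.1 and Theorem 5.1 give Theorem 5.2(1). If the condition in Theorem 5.2(2) fails, then one hypothesis of Lemma B.3 holds along a subsequence, on which the gain is a.a.s. bounded. With Lemma B.2, this proves Theorem 5.2(2).

### B.2 The inductive invariant outside the window

We prove Theorem 5.2(3) by aggregate elimination, the method of [1]. Suppose first that $\lambda\ge c\log n$. Fix any deterministic sequence of graphs satisfying (4). It suffices to prove convergence in probability, over the features, to a constant that does not depend on the sequence. Since $\sigma\le C$, each term is uniformly bounded, and its weights are bounded away from zero.

**Controllers.** For a term $\pi(x_1,\dots,x_k)$, define a continuous function $e_\pi$ on $[0,1]^k$ by induction. Features, constants and connectives keep their meaning, and $\mathrm{rw}_i$ becomes $0$. A weighted mean, local or global, becomes
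$$\frac{\int_0^1e_\rho(\bar a,b)\,h(e_\eta(\bar a,b))\,db}{\int_0^1h(e_\eta(\bar a,b))\,db}.$$
A convolution becomes $\int_0^1e_\rho(\bar a,b)\,db$.

**Sampling schemes.** A *scheme* draws nodes $u_1,\dots,u_k$ in turn, independently of the features. Each is either a uniform node or a uniform neighbour of a prescribed earlier node. If that earlier node is isolated, we draw a uniform node instead.

Let $\varpi$ be the distribution on nodes that is proportional to degree. It is stationary for a neighbour step, and by (4) it is within $o(1)$ of uniform in total variation. So the law of each $u_i$ is within $o(1)$ of both distributions, and $d_{u_i}/\lambda\to1$ in probability.

**Claim.** For every term $\pi$ and every scheme, $\pi(\bar u)-e_\pi(H(\bar u))\to0$ in probability, and hence in $L^1$.

We argue by induction on $\pi$.

- *Features, constants and connectives.* These cases are immediate.

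- *Return probabilities.* For non-isolated $u_j$ we have $\mathrm{rw}_i(u_j)\le\mathbb E[1/d_w\mid u_j]$, where $w$ is the position of the walk after $i-1$ steps. The node $w$ is drawn by a longer scheme, so $d_w\to\infty$ in probability.

- *Weighted means.* Consider a mean over $N(u_j)$. Extend the scheme by a uniform neighbour $v$ of $u_j$. By the induction hypothesis and Jensen's inequality, the neighbourhood average of $\rho\,h(\eta)$ is within $o(1)$ in $L^1$ of the neighbourhood average of $e_\rho\,h(e_\eta)$ evaluated at $(H(\bar u),H(v))$. Given $\bar u$ and $H(\bar u)$, all but at most $k$ of the latter summands are i.i.d. and bounded. Their number tends to infinity in probability, so Chebyshev's inequality gives the numerator of the controller. The denominator is handled in the same way and is bounded away from zero. For a global mean, take $v$ uniform.

- *Convolutions.* A convolution at $u$ differs from the neighbourhood mean by at most $\delta(u)\sup|\rho|$, where
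$$\delta(u)=\frac1{d_u}\sum_{v\in N(u)}\Big|\sqrt{d_u/d_v}-1\Big|.$$
Draw $u\sim\varpi$ and a uniform neighbour $v$. Then $\sqrt{d_u/d_v}\to1$ in probability. Its second moment is at most $n\Delta/\sum_wd_w=O(1)$, so the convergence also holds in $L^1$. Hence $\delta(u_j)\to0$ in probability, and the previous case applies.

For a closed term the controller is a constant, as required.

If $\lambda\le n^{-c}$, use Lemma B.3(b) in place of (4), and allow only uniform draws in schemes. Each drawn node is a.a.s. isolated, so local operators and $\mathrm{rw}_i$ receive the controller $0$. The remaining cases are unchanged. ∎

## C Proof of the circuit characterisation

We use two published results.

- A class of finite structures with universes $\{0,\dots,n-1\}$ is in uniform $\mathsf{TC}^0$ exactly when it is definable in first-order logic with $<,+,\times$ and the majority quantifier. Allowing arbitrary numerical predicates gives non-uniform $\mathsf{TC}^0$ [14, 15].
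- Iterated addition, iterated multiplication and division of integers are in uniform $\mathsf{TC}^0$ [16].

### C.1 From circuits to terms

By polynomial gain and Lemma 4.4, for each $k$ there is $j$ such that $M^j\ge n^k$ a.a.s. The term $\mathrm{cl}(M^j\rho)$ then equals $\mathbf 1[\rho>0]$ wherever $\rho\notin(0,n^{-k})$. We write it as $\mathrm{pos}(\rho)$, with $k$ chosen large enough at each use. All equalities below hold a.a.s. for all tuples at once.

**Logic.** By (1), $[x<y]=\mathrm{pos}(H(y)-H(x))$ is the indicator of a linear order. Identify each node with its rank in $\{0,\dots,n-1\}$. Boolean connectives are ReLU networks, so equality is available. Adjacency and the quantifiers are given by
$$[Exy]=\mathrm{pos}\big(\mathrm{Mean}_{z\in N(x)}[z=y]\big),$$
$$[\exists y\,\psi]=\mathrm{pos}(\mathrm{Mean}_y[\psi]),\qquad[\mathrm{Maj}\,y\ \psi]=\mathrm{pos}\big(\mathrm{Mean}_y[\psi]-\tfrac12\big).$$

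**Arithmetic.** We have
$$\frac xn=\mathrm{Mean}_z[z<x],\quad\frac{xy}{n^2}=\mathrm{Mean}_{z,z'}[z<x\wedge z'<y],\quad\frac x{n^2}=\mathrm{Mean}_{z,z'}[z<x\wedge z'=z].$$
Comparing sums of these values by $\mathrm{pos}$ defines the relations $+$ and $\times$.

**Random digits.** Suppose the circuit uses $K$ digits per node, presented as $K$ binary relations. Let $L=K+3$. The mean over $\bar z$ of the indicator that $\bar z$ lexicographically precedes $\bar y$ is $\mathrm{val}(\bar y)=\sum_{i\le L}y_in^{-i}$.

A.a.s. every feature is at distance at least $n^{-L-2}$ from $n^{-L}\mathbb Z$. So $\mathrm{pos}(H(x)-\mathrm{val}(\bar y))$ is the exact indicator of $H(x)>\mathrm{val}(\bar y)$. The last tuple $\bar y$ satisfying this inequality is first-order definable, and it lists the first $L$ base-$n$ digits of $H(x)$.

Condition on the a.a.s. event that the three-digit prefixes of the features are distinct. The order is then uniform and determined by those prefixes. Digits $4,\dots,L$ are uniform, mutually independent, and independent of the order and the graph. So the structure we have defined is within $o(1)$ in total variation of the circuit's input. Translating the sentence that defines the circuit gives a ReLU–softmax term capturing $P$.

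**Numerical predicates.** Now allow Lipschitz connectives, and take $B=M^j\ge n$. From $1/n=\mathrm{Mean}_{x,y}[x=y]$ we obtain $B/n\ge1$. Inversion is Lipschitz on $[1,\infty)$, so we obtain $n/B$, and then the bounded product $(x/n)(n/B)$. Multiplying by $B$ gives the integers $n$ and $x$ as values of terms. Every $\{0,1\}$-valued function of an integer tuple $(n,x_1,\dots,x_r)$ is Lipschitz. So softmax terms define all numerical predicates, and hence simulate non-uniform $\mathsf{TC}^0$.

### C.2 From terms to circuits

Since $\sigma\le\sqrt n$, all subterms and scores of a softmax term are bounded by $n^{O(1)}$. If the scores and values of a softmax mean change by at most $\delta$, and the values stay bounded by $R$, then the mean changes by at most $(1+2R)\delta$. Thus every operation is $n^{O(1)}$-Lipschitz in the supremum norm.

To approximate the term within $1/10$, it therefore suffices to tabulate each subterm on all tuples, using fixed-point numbers with $O(\log n)$ bits. Likewise, a constant number of random base-$n$ digits per node approximates uniform features well enough.

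For a ReLU–softmax term, each table is computed from earlier ones in uniform $\mathsf{TC}^0$. Affine maps, ReLU, dot products, $\mathrm{rw}_i$ and convolutions need only the arithmetic above and square roots. The latter are found by testing polynomially many candidates in parallel. For a softmax mean, first subtract the largest score, so that the denominator is at least $1$. For a large constant $C$, replace $e^{-t}$ by $0$ when $t>C\log n$, and by a Taylor polynomial of degree $O(\log n)$ otherwise. Comparing the final value with $1/2$ a.a.s. decides $P$.

For a general softmax term, each rounded connective is a lookup table on $O(\log n)$ bits, so it has polynomial size. This gives randomised non-uniform circuits. By averaging, the random digits can be fixed for each $n$ without increasing the error probability. This proves Theorem 5.3. ∎

### C.3 Proof of Corollary 5.4

The first assertion follows from Theorem 5.3. For the second, take a polynomial equation with natural coefficients on both sides. Form the sentence "$n$ is even, and the equation has a solution whose evaluation involves only numbers below $n$". Translate it into a term as in C.1. The translation is effective, because $M^6\ge n$ a.a.s.

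If the equation has no solution in natural numbers, the term tends to $0$. Otherwise it tends to $1$ along even $n$ and to $0$ along odd $n$. Solvability of such equations is undecidable [22]. ∎

## D Proof for graph transformers

**Necessity in Theorem 5.5.** Some polynomial family outputs $n$. A fixed network with $L$ convolutions has output at most $C(1+\sigma)^L$ in absolute value. If it a.a.s. outputs $n$, the gain must be polynomial.

**Sufficiency.** Fix a polynomial family. By induction on its steps, all node vectors of $\mathcal N_n$ have norm at most $n^C$ for some constant $C$. Choose an integer $k\ge4$ such that, for each update $F_n$, the map $n^{-k}F_n$ is $1$-Lipschitz and bounded by $1$ on the ball of radius $n^C$. Choose $j$ so that $B=M^j\ge n^k$ a.a.s. By Lemma 4.4, a fixed network can multiply any *global* coordinate by $B$. We first extend this to coordinates that vary between nodes. As before, equalities hold a.a.s. at all nodes.

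**Step 1: a two-valued coordinate.** Let $p_n(t)$ be the probability that some node has $X\in(t,t+n^{-3})$. Then $\int_1^2p_n(t)\,dt\le n^{-2}$, which is summable. So we can fix $t\in[1,2]$ with $p_n(t)\to0$.

The coordinates $BX=\mathrm{GCN}(B)$ and $B^2X=\mathrm{GCN}(B^2)$ are available. Updates therefore compute
$$\chi=\mathrm{cl}(BX-Bt)=\mathbf 1[X>t],\qquad B\chi=\min\big(B,\mathrm{ReLU}(B^2X-B^2t)\big).$$
Since $\sigma>2$ and the mean of $X$ is at most $1$, the mean $\theta$ of $\chi$ lies in $[1/n,1-1/n]$. The logarithm is Lipschitz on $[1,\infty)$, so we can also compute
$$\ell=\log(B\theta)-\log(B(1-\theta))=\log\frac\theta{1-\theta}.$$

**Step 2: amplifying any bounded coordinate.** Let $|z|\le1$, and compute $q=\log\frac{2+z}{2-z}-\ell$ by an update. Then
$$\mathrm{Att}(q,\chi,B\chi)=B\,\frac{\theta e^q}{\theta e^q+1-\theta}=B\,\frac{2+z}4.$$
A linear update recovers $Bz$.

**Step 3: computing the size.** Let $H^*=\mathrm{Att}(B,H,H)$. By (1) and (2), $B(H^*-H)$ is at most $0$ at the node with the largest feature, and at least $Bn^{-3}-\log n\ge1$ at every other node. This coordinate is available by Step 2. So the mean of $1-\mathrm{cl}(B(H^*-H))$ is exactly $1/n$.

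From this we compute $n^{-k}$, then $B/n^k\ge1$, and then its inverse $n^k/B\le1$. For any coordinate with $|z|\le1$, Step 2 applied to $z\,n^k/B$ now gives $n^kz$. Taking $z=n^{1-k}$ gives $n$.

**Step 4: simulating the family.** For each update of the family, define
$$\widetilde F(n,z)=n^{-k}F_n(z)\qquad\text{for integers }n\ge2\text{ and }\|z\|\le n^C.$$
This function is $1$-Lipschitz in $z$ and bounded by $1$. Distinct integers are at distance at least $1$, so it is $2$-Lipschitz on its whole domain. Its Lipschitz extension is a single update that does not depend on the size.

Apply $\widetilde F$ to the coordinate $n$ and the simulated node vector. Then multiply by $n^k$ as in Step 3. The result is exactly $F_n(z)$. The convolutions and attention steps of the family are copied unchanged. By induction on the steps, the fixed network a.a.s. reproduces every coordinate of $\mathcal N_n$, and hence its output. ∎
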